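# An Asymptotically Exact Scale Invariant Bound for Convex Linear Learners on Data with Concentrated Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a linear classifier overfits without assuming Gaussian data or independent features. The dimension tends to infinity, the sample size is at least proportional to it, the loss is nonnegative and Lipschitz, and the classifier outputs have bounded second moments. If quadratic forms of the sphered input concentrate, then the training objective is bounded below by a population objective in which the outputs may be moved within a Gaussian budget. Labels, regularizer and linear preprocessing are arbitrary. For convex learners the bound is exact. Among inputs with uniformly integrable normalized squared length, concentration is also necessary for exactness. Inputs whose sphered projections have bounded moments of all orders need no concentration assumption: they split into few cells, and the result holds with one budget per cell. Under concentration and a uniform integrability condition, we apply this to the sphered support vector machine with proportionally more examples than features.

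## 1 Introduction

The error of a support vector machine (SVM) changes when its inputs are transformed linearly. Hochreiter, Mohr and Obermayer therefore proposed the sphered SVM (S-SVM). It measures a classifier by the second moment of its outputs and is motivated by a scale invariant bound. Sphering uses nothing but second moments. Do second moments really govern overfitting? A bound with unspecified constants cannot decide this, and it cannot compare two preprocessings either.

For Gaussian inputs the answer is known through the inequality of Gordon (1985) and its converse for convex problems (Thrampoulidis et al., 2015). Consider $L$ training points in $\mathbb R^N$ with second moment matrix $C$, a loss $\ell$ and a regularizer $r$. In a form close to that of (Zhou et al., 2022; Montanari and Zhou, 2022), the answer is

$$\min_w\ \frac1L\sum_{i=1}^L\ell(y_i,\langle w,x^i\rangle)+r(w)\ \approx\ \mathrm E_g\min_w\ \inf_{\mathrm E\Delta^2\le\langle w,g\rangle_+^2/L}\mathrm E\,\ell(y,\langle w,x\rangle+\Delta)+r(w),\tag{1}$$

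where $g\sim\mathcal N(0,C)$. A training set acts like the population, except that the learner may shift its outputs within the budget $\langle w,g\rangle/\sqrt L$. The SVM on preprocessed inputs $Ax$ is the case $r(w)\propto\|A^{-T}w\|^2$.

Gaussian predictions have been extended to independent features (Oymak and Tropp, 2018; Han and Shen, 2023) and to random features (Hu and Lu, 2023). Montanari and Saeed (2022) treat subgaussian inputs under the assumption that every admissible projection is asymptotically normal. Dandi et al. (2023) assume this conditionally on a cluster. Non-Gaussian corrections are known for particular models (El Karoui, 2018; Mai and Liao, 2025; Wen et al., 2025), and Yaakoubi et al. (2026) propose a partly heuristic extension of Gordon's method.

We go beyond these results in three respects. Throughout, $N\to\infty$ with $N/L$ bounded, the loss is nonnegative and Lipschitz, and $w^TCw$ is bounded.

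1. We prove (1) for all convex learners and all labelings when quadratic forms of the sphered input concentrate. The right hand side keeps the true distribution of $(x,y)$. Without convexity, "$\ge$" still holds. The assumption is the one behind the Marchenko–Pastur law (Bai and Zhou, 2008; Yaskov, 2016), and it requires no moments beyond the second.
2. We show that the assumption is necessary for this conclusion, provided that the normalized squared length of the sphered input is uniformly integrable.
3. We remove the assumption for inputs whose sphered projections have bounded moments of all orders. Such inputs split into few cells, and (1) holds with one budget per cell. The cells depend neither on the labels nor on the learner.

The main idea is to apply subgaussian comparison theory to the weight vectors rather than to the data. Any finite set of weight vectors can be made subgaussian by a mild reweighting.

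## 2 Sphered Data

### 2.1 Cells and Their Defect

Let $(x,y)\in\mathbb R^N\times\{\pm1\}$ be random with $C=\mathrm E\,xx^T$ invertible. The sphered input is $z=C^{-1/2}x$, and $\|w\|_C^2=\mathrm E\langle w,x\rangle^2$. All our statements are unchanged under $x\mapsto Ax$, $w\mapsto A^{-T}w$. **In the proofs we therefore assume $C=I$.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

A partition is a function $J=J(x,y)\in\{1,\dots,k\}$. We set

$$p_j=\mathrm P(J=j)>0,\qquad C_j=\mathrm E[xx^T\mid J=j],\qquad S_j=p_jC_j .$$

For $C=I$ we have $\sum_jS_j=I$, and therefore

$$\sum_j\|S_j\|_F\le\sqrt{kN}.\tag{2}$$

The *defect* of the partition is

$$\eta(J)=\frac1N\sup_{B=B^T,\ \|B\|\le1}\mathrm E\,\big|z^TBz-\mathrm E[z^TBz\mid J]\big| .$$

We consider sequences of distributions and partitions with $N\to\infty$.

**Condition (Q).** *We have $\eta(J)\to0$ and $k=o(\sqrt N)$, and the variables $|z|^2/N$ are uniformly integrable.*

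For $k=1$ the last requirement follows from the first, and (Q) just says that quadratic forms concentrate.

### 2.2 Constructing the Cells

**Theorem 1 (Cell Decomposition)** *Let $0<\eta\le1$ and $q\ge2+8/\eta^2$. Suppose that $(\mathrm E|\langle v,z\rangle|^q)^{1/q}\le K$ for all unit vectors $v$. Then there is a partition $J=J(x)$ with at most $K^{7/\eta^2}$ cells and defect at most $\eta$.*

*In particular, if for each $q$ the constant $K$ is bounded in $N$, then (Q) holds for partitions whose number of cells grows as slowly as desired.*

**Proof.** We use an entropy increment, as in proofs of the regularity lemma (Tao, 2006). Let

$$\mathcal H(J)=\frac1N\sum_j\operatorname{tr}(S_j\ln C_j).$$

This is zero for the trivial partition.

Suppose that a matrix $B$ shows $\eta(J)>\eta$. Split each cell according to the sign of $x^TBx-\mathrm E[x^TBx\mid J]$. Call the new partition $J'$, and let $j(j')$ be the parent of cell $j'$. The block diagonal matrices with blocks $S_{j'}/N$ and $p_{j'}C_{j(j')}/N$ both have trace one. Their relative entropy is $\mathcal H(J')-\mathcal H(J)$. Testing with blocks $\pm B$ shows that their difference has trace norm greater than $\eta$. The quantum Pinsker inequality gives $\mathcal H(J')-\mathcal H(J)\ge\eta^2/2$.

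For an upper bound, let $\pi_j=\operatorname{tr}S_j/N$. These numbers sum to one, and $\pi_j\le p_j\|C_j\|$. Hölder's inequality gives

$$\|C_j\|\le K^2p_j^{-2/q}\le K^2(\|C_j\|/\pi_j)^{2/q}.$$

Hence

$$\mathcal H(J)\le\sum_j\pi_j\ln\|C_j\|\le\frac{2q\ln K+2\ln k}{q-2}.$$

After $t$ splittings we have $k\le2^t$, so $t\eta^2/2\le\frac52\ln K+t\eta^2/4$. The procedure therefore stops with $t\le10\ln K/\eta^2$.

For the last statement let $\eta\to0$ slowly. Uniform integrability follows from $\mathrm E|z|^4=O(N^2)$. ■

The last statement covers all log-concave inputs and all inputs that are subgaussian after sphering. It also covers polynomial features of fixed degree of log-concave inputs (Carbery and Wright, 2001).

## 3 Gaussian Projections of Non-Gaussian Data

In this section we assume (Q). Let $\tilde x=C_J^{1/2}Z$, where $Z$ is standard normal and independent of $(x,y)$. Then $\mathrm E\,\tilde x\tilde x^T=C$. For a complex function $f(x,y)$ with $|f|\le1$ we define

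$$D_f(\theta)=\Big|\mathrm E\big[f(x,y)\,\big(e^{i\langle\theta,x\rangle}-e^{i\langle\theta,\tilde x\rangle}\big)\big]\Big| .$$

The two lemmas are stated for $C=I$. In this case $D_f$ is 2-Lipschitz.

###3.1 Subgaussian Weight Vectors

We use three known results.

* **Comparison** (van Handel, 2025, Theorem 1.1, building on Talagrand, 1987, and Liu, 2025). There is a universal $c_0$ with the following property. If $U$ is centered and $\mathrm P(|\langle v,U\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, then $\mathrm E\psi(U)\le\mathrm E\psi(c_0Z)$ for all convex $\psi$.
* **Coupling** (Hua et al., 2026, Proposition 3.3). Let $U$ be finitely supported and $G\sim\mathcal N(0,\tau I)$. Suppose that $\mathrm E\psi(U)\le\mathrm E\psi(G/2)$ for all convex $\psi$. Then there is a coupling with $\mathrm E[G\mid U]=U$ in which the law of $G$ given $U$ has a log-concave density with respect to $\mathcal N(0,\tau I)$.
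* **Contraction** (Caffarelli, 2000). Such a law is the image of $\mathcal N(0,I)$ under a $\sqrt\tau$-Lipschitz map.

Hua et al. (2026) combine these results with Itô's formula to write subgaussian vectors as sums of Gaussian vectors. Step 1 below follows their construction.

**Lemma 1** *Fix $c>0$. Then $\mathrm E\,D_f(U)\to0$, uniformly over $f$ and over all random vectors $U$ with*

$$\mathrm E\,e^{\langle\theta,U\rangle}\le e^{|\theta|^2/(2cN)}\quad\text{for all }\theta.$$

**Proof.**

**Step 1: An exact identity.** Conditional expectations of $U$ satisfy the same hypothesis. By approximation we may therefore assume that $U$ is finitely supported. Put $\tau=4c_0^2/(cN)$.

By the three results above, we can write $G=\Phi_U(B_1)\sim\mathcal N(0,\tau I)$ with $\mathrm E[G\mid U]=U$. Here $B$ is a Brownian motion independent of $U$, and $\Phi_U$ is $\sqrt\tau$-Lipschitz. The martingale $G_t=\mathrm E[G\mid U,B_{[0,t]}]$ runs from $U$ to $G$. It satisfies $dG_t=\Gamma_t\,dB_t$ with $\|\Gamma_t\|^2\le\tau$. Put

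$$Q=\int_0^1\Gamma_t\Gamma_t^T\,dt,\qquad A=\tau I-Q,\qquad\text{so that }0\preceq A\preceq\tau I .$$

For each fixed $x$, the exponential martingale of $i\langle G_t,x\rangle$ is bounded. This gives

$$e^{i\langle U,x\rangle}=\mathrm E\big[\xi(x)\,e^{-x^TAx/2}\mid U\big],\qquad\xi(x):=e^{i\langle G,x\rangle+\tau|x|^2/2}.\tag{3}$$

From now on, $(x,y)$ is independent of $(U,B)$.

**Step 2: The quadratic form.** For symmetric $S$, Itô's formula gives

$$\operatorname{tr}(AS)-U^TSU=(\tau\operatorname{tr}S-G^TSG)+2\int_0^1G_t^TS\,dG_t .$$

The two terms on the right have $L^2$ norms at most $\sqrt2\,\tau\|S\|_F$ and $2\tau\|S\|_F$. With the definition of the defect and (2), we obtain

$$\mathrm E\,|x^TAx-U^TC_JU|\le\tau N\eta(J)+4\tau\sqrt{kN}\to0.\tag{4}$$

**Step 3: The oscillating factor.** Fix $T$ and replace $f$ by zero where $|x|^2>TN$. This changes $D_f$ by at most $2/T$. Put $\Lambda=e^{\tau TN}$, which does not depend on $N$. By (3),

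$$\mathrm E\,D_f(U)\le\Lambda\,\mathrm E\,|x^TAx-U^TC_JU|+\sum_j\mathrm E_G\big|\mathrm E_{x,y}[f\,(\xi-1)\,1_{J=j}]\big| .$$

The first term tends to zero by (4). For the second term we use

$$\mathrm E_G\,(\xi(x)-1)\overline{(\xi(x')-1)}=e^{\tau\langle x,x'\rangle}-1 .$$

Let $(x',J')$ be an independent copy of $(x,J)$. The square of the $j$-th summand is then at most

$$\tau\Lambda\,\mathrm E\big[|\langle x,x'\rangle|\,1_{J=J'=j}\big]\le\tau\Lambda\,p_j\|S_j\|_F .$$

By Cauchy–Schwarz and (2), the sum is at most $(\tau\Lambda\sqrt{kN})^{1/2}\to0$. Finally let $T\to\infty$. ■

### 3.2 Covering the Weight Space

**Lemma 2** *Fix $\omega,\delta,c>0$. For all large $N$ and every $f$ there is a set $\mathcal A_f$ of at most $e^{cN}$ unit vectors with the following property. If $|\theta|\le\omega$ and $|\langle\theta,v\rangle|<\delta/16$ for all $v\in\mathcal A_f$, then $D_f(\theta)\le\delta$.*

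**Proof.** Choose a $\delta/16$-net $\mathcal B$ inside the set $\{|\theta|\le\omega:D_f(\theta)>\delta\}$, with $|\mathcal B|\le e^{O(N)}$. Let $\mathcal B'\subseteq\mathcal B$ be nonempty and put $\lambda=cN/\omega^2$. Let $m$ maximize

$$F(m)=\sum_{\theta\in\mathcal B'}e^{-\lambda|\theta-m|^2/2}.$$

Draw $\theta\in\mathcal B'$ with probability proportional to its summand, and put $U=\theta-m$. Maximality gives

$$\mathrm E\,e^{\lambda\langle v,U\rangle}=e^{\lambda|v|^2/2}\,\frac{F(m+v)}{F(m)}\le e^{\lambda|v|^2/2}\quad\text{for all }v.$$

So Lemma 1 applies to $U$. Since $\delta<\mathrm E\,D_f(U)+2|m|$, we get $|m|\ge\delta/4$ for large $N$.

Put $v=m/|m|$. The variable $\langle U,v\rangle$ has second moment at most $1/\lambda$, so $\langle\theta,v\rangle\ge\delta/8$ with probability at least $1/2$. Each point of $\mathcal B'$ has probability at most $1/F(0)\le e^{cN/2}/|\mathcal B'|$. Hence $\langle\theta,v\rangle\ge\delta/8$ holds for at least a fraction $\frac12e^{-cN/2}$ of $\mathcal B'$.

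Starting with $\mathcal B'=\mathcal B$, we add $v$ to $\mathcal A_f$, remove these points, and repeat. After $O(Ne^{cN/2})$ rounds no point is left. Passing from the net to the whole set costs $\delta/16$. ■

For two laws $\nu,\nu'$ of a triple $(J,y,t)$ with $t\in\mathbb R^n$, we define

$$d(\nu,\nu')=\sup_\psi\big|\mathrm E_\nu\psi-\mathrm E_{\nu'}\psi\big| .$$

The supremum is over all functions $\psi(j,y,t)$ that are 1-Lipschitz in $t$ and satisfy $|\psi(j,y,0)|\le1$.

**Theorem 2 (Projection Theorem)** *Assume (Q). There is a set $\mathcal M$ of $e^{o(N)}$ vectors with $\|m\|_C\le2$, together with compact convex sets*

$$\Omega_m\subseteq\{w:\|w\|_C\le1,\ \|w-m\|_C\le1\},\qquad m\in\mathcal M,$$

*that cover $\{\|w\|_C\le1\}$ and have the following property. For each fixed $n$, the distance $d$ between the laws of*

$$\big(J,\,y,\,(\langle w_l,x\rangle)_{l\le n}\big)\qquad\text{and}\qquad\big(J,\,y,\,(\langle m,x\rangle+\langle w_l-m,\tilde x\rangle)_{l\le n}\big)$$

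*tends to zero, uniformly over $m\in\mathcal M$ and $w_1,\dots,w_n\in\Omega_m$.*

**Proof.**

**Step 1: The sets.** Fix $\delta\in(0,1)$ and put $\omega=1/\delta$, $\kappa=\delta^2/32$ and $c=\delta\kappa^2$. For a vector $m$, let $\mathcal A(m)$ be the union of the sets $\mathcal A_f$ of Lemma 2 over all

$$f=\zeta(J,y)\,e^{is\langle m,x\rangle},\qquad\zeta\in\{\pm1\}^{2k},\quad s\in\delta\mathbb Z\cap[-\omega,\omega].$$

Define

$$\Omega_m=\{w:|w|\le1,\ |w-m|\le1,\ |\langle w-m,v\rangle|\le\kappa\text{ for all }v\in\mathcal A(m)\}.$$

Given $w$ in the unit ball, start at $m=0$. If $w\notin\Omega_m$, then a move $m\mapsto m\pm\kappa v$ with some $v\in\mathcal A(m)$ decreases $|w-m|^2$ by more than $\kappa^2$. So $w\in\Omega_m$ after fewer than $\kappa^{-2}$ moves. Let $\mathcal M$ be the set of all end points. Since $k=o(N)$, we have $|\mathcal M|\le e^{2\delta N}$ for large $N$.

**Step 2: The laws.** Let $s\in\mathbb R^n$ satisfy $\sum_l|s_l|\le\omega$. Then $\theta=\sum_ls_l(w_l-m)$ satisfies the conditions of Lemma 2 for every $f$ in Step 1.

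Let $e_{j,y}(s)$ be the difference of the Fourier transforms of the two laws, both restricted to the value $(j,y)$. Rounding $\sum_ls_l$ to the grid costs at most $4\delta$. Choosing $\zeta$ for the real and imaginary parts separately, we obtain

$$\sum_{j,y}|e_{j,y}(s)|\le10\delta.$$

Now take a test function $\psi$. Multiply it by a Lipschitz cutoff between radii $T$ and $2T$, and convolve it with a Gaussian of width $1/T$. Because second moments are bounded, this changes both expectations by $O(1/T)$. The Fourier transform of the new function is bounded by an integrable function that depends only on $T$ and $n$. By Fourier inversion, the distance is at most $O(1/T)$ plus a term that tends to zero with $\delta$ for fixed $T$.

Letting $\delta\to0$ slowly with $N$ proves the theorem. ■

## 4 New Bound through a Gaussian Budget

Let $\ell(y,t)\ge0$ be a loss. For a law $\nu$ of $(J,y,t)$ with $t\in\mathbb R$ and for budgets $b\in\mathbb R^k$, we define

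$$R(\nu,b)=\inf\big\{\mathrm E\,\ell(y,t+\Delta)\ :\ \mathrm E[\Delta^21_{J=j}]\le(b_j)_+^2\text{ for all }j\big\}.$$

The shift $\Delta$ may depend on $(J,y,t)$ and on additional randomness. Let $\nu_w$ be the law of $(J,y,\langle w,x\rangle)$. Let $g_j\sim\mathcal N(0,C_j)$ be independent, and put

$$b_j(w)=\langle w,g_j\rangle/\sqrt L .$$

For an i.i.d. sample $(x^i,y_i)_{i\le L}$ we compare

$$\hat V=\min_{w\in W}\Big[\frac1L\sum_i\ell(y_i,\langle w,x^i\rangle)+r(w)\Big]\qquad\text{and}\qquad V=\mathrm E_g\min_{w\in W}\big[R(\nu_w,b(w))+r(w)\big].$$

**Theorem 3 (Exact Bound)** *Assume (Q), and let $N/L$ be bounded. Fix $\rho>0$ and a nonnegative loss that is Lipschitz in $t$. For each $N$, let $W\subseteq\{\|w\|_C\le\rho\}$ be nonempty and compact, and let $r$ be continuous on $W$. Then:*

*(a) $\hat V\ge V-o_P(1)$.*

*(b) If $W$, $r$ and $\ell(\pm1,\cdot)$ are convex, then $\hat V=V+o_P(1)$.*

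The theorem also locates the selected classifier. Suppose that the problem is convex, and that restricting $W$ to a compact subset $W'$ raises $V$ by a fixed amount. By (a) for $W'$ and (b) for $W$, no minimizer lies in $W'$, with probability tending to one. Section 5 uses this to find the output distribution on test data.

**Proof.**

In Step 1 we replace the data by conditionally Gaussian data on each set $\Omega_m$. In Step 2 we solve the Gaussian problem and return to the true distribution. Step 3 joins the sets.

By rescaling we may assume that $\rho=1$, that $\ell$ is 1-Lipschitz, and that $\ell(y,0)\le1$. We need two properties of $R$:

$$|R(\nu,b)-R(\nu,b')|\le\sum_j\sqrt{\nu(J=j)}\;|b_j-b_j'|,\tag{5}$$

$$|R(\nu,b)-R(\nu',b)|\le d(\nu,\nu').\tag{6}$$

Inequality (5) follows by shrinking $\Delta$ on each cell. For (6), note that $R$ is continuous and nonincreasing in the squared budgets. It is convex in them because $\Delta$ may be randomized. Convex duality gives

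$$R(\nu,b)=\sup_{\lambda\in(0,\infty)^k}\Big\{\mathrm E_\nu\min_{s}\big[\ell(y,t+s)+\lambda_Js^2\big]-\sum_j\lambda_j(b_j)_+^2\Big\}.$$

Every integrand here is a test function for $d$, which proves (6).

Let $W_m=W\cap\Omega_m$, and discard the empty sets. Define $\hat V_m$ and $V_m$ by restricting the minima to $W_m$. Define $\tilde V_m$ like $\hat V_m$, but with outputs $\langle m,x^i\rangle+\langle w-m,\tilde x^i\rangle$. All estimates below are uniform in $m$.

**Step 1: $\hat V=\min_m\mathrm E\tilde V_m+o_P(1)$.**

Clip the outputs to $[-T,T]$ before applying the loss. By Appendix A, this changes $\hat V$ and each $\tilde V_m$ by amounts whose means tend to zero as $T\to\infty$, uniformly in $N$. In this step we may therefore assume that the loss is bounded.

McDiarmid's inequality and $\ln|\mathcal M|=o(L)$ then give $\max_m|\hat V_m-\mathrm E\hat V_m|=o_P(1)$. It remains to show that $\mathrm E\hat V_m-\mathrm E\tilde V_m\to0$. We use Lindeberg's exchange method with a polynomial approximation, following (Montanari and Saeed, 2022).

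Fix $\gamma\in(0,1)$. Cover $W_m$ by at most $(3/\gamma)^N$ closed subsets of diameter at most $2\gamma$, and choose a minimizer of $r$ in each. By Appendix A, restricting to these points changes both expected values by $O(\gamma)$. Next replace the minimum over these points by

$$-\frac1{\beta L}\ln\sum_we^{-\beta L\cdot\text{objective}(w)}.$$

This costs at most $N\ln(3/\gamma)/(\beta L)$.

Now exchange the training points one at a time. Let $\mu$ be the Gibbs measure on $W_m$ that is defined by $r$ and the other $L-1$ points. It is independent of the exchanged point. The exchange alters the mean by $1/(\beta L)$ times

$$\mathrm E\ln\int e^{-\beta\ell(y,\langle w,x\rangle)}\mu(dw)\ -\ \mathrm E\ln\int e^{-\beta\ell(y,\langle m,x\rangle+\langle w-m,\tilde x\rangle)}\mu(dw).\tag{7}$$

Both integrals lie in a fixed compact subinterval of $(0,1]$. There we approximate the logarithm uniformly by a polynomial. The $n$-th power of either integral is an average, over $w_1,\dots,w_n\in\Omega_m$, of the same bounded Lipschitz function of $n$ outputs. By Theorem 2, the difference (7) tends to zero uniformly in $\mu$.

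We sum over the $L$ exchanges. Letting $N\to\infty$, then $\beta\to\infty$, and then $\gamma\to0$ completes the step.

**Step 2: $\mathrm E\tilde V_m\ge V_m-o(1)$, with equality up to $o(1)$ in the convex case.**

Put $u=w-m$. Let $\nu^m_u$ be the law of

$$\big(J,\ y,\ \langle m,x\rangle+|C_J^{1/2}u|\,h\big),$$

where $h$ is an independent standard normal variable. Let $\hat\nu^m_u$ be the corresponding empirical law of i.i.d. triples $(x^i,y_i,h_i)$. Appendix B shows that

$$\mathrm E\tilde V_m\ \ge\ \mathrm E\min_{u\in W_m-m}\big[R(\hat\nu^m_u,b(u))+r(m+u)\big]-o(1),\tag{8}$$

with equality up to $o(1)$ in the convex case.

We make three replacements on the right hand side.

* By (6) and Appendix C, we may replace $\hat\nu_u^m$ by $\nu_u^m$.
* By (6) and Theorem 2, we may replace $\nu_u^m$ by $\nu_w$.
* By (5), replacing $b(u)$ by $b(w)$ costs at most $\sum_j\sqrt{m^TS_jm/L}\le2\sqrt{k/L}$ in mean.

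The result is $V_m$.

**Step 3: $V=\min_mV_m+o(1)$.**

Write $g_j=C_j^{1/2}Z_j$ with standard normal $Z_j$. We have $\sum_jw^TS_jw\le1$. By (5) and Cauchy–Schwarz, the minimum over $W_m$ is therefore an $L^{-1/2}$-Lipschitz function of $(Z_1,\dots,Z_k)$. Gaussian concentration shows that the largest deviation of these minima from their means is $O(\sqrt{\ln(2|\mathcal M|)/L})=o(1)$ in expectation.

The three steps together prove the theorem. ■

Concentration of quadratic forms is exactly what the formula with a single budget requires.

**Theorem 4 (Necessity)** *Let $L=N$, and let $|z|^2/N$ be uniformly integrable. Suppose that the conclusion of Theorem 3(b) holds with $k=1$ for all labelings $y=y(x)$ and all convex $\ell,W,r$ admitted there. Then the defect of the trivial partition tends to zero.*

**Proof.** A symmetric matrix of norm at most one is a convex combination of differences of orthogonal projections. It therefore suffices to show that $\mathrm E\big||Px|^2-\operatorname{tr}P\big|=o(N)$ for every sequence of orthogonal projections $P$.

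Let $y=1$ exactly when $|Px|^2>\operatorname{tr}P$. Write $\iota=1_{y=1}$ and $p=\mathrm E\iota$. Let $W$ be the unit ball in the range of $P$, and choose

$$\ell(y,t)=\iota\,(T-t)_+=\iota\,(T-t)+\iota\,(t-T)_+,\qquad r(w)=\mathrm E[\iota\,(\langle w,x\rangle-T)].$$

The contribution of $\iota(t-T)_+$ vanishes as $T\to\infty$, uniformly in $N$. For $\hat V$ this holds in mean by Appendix A. For $V$ it follows from $(t-T)_+\le t^2/T$. Without this contribution, the two values are

$$-\Big|\frac1L\sum_i\big(\iota_iPx^i-\mathrm E[\iota Px]\big)\Big|+o_P(1)\qquad\text{and}\qquad-\sqrt{p\operatorname{tr}P/N}+o(1).$$

Expand the square of the first norm. The off-diagonal part has second moment $O(1/N)$. The diagonal part is $\mathrm E[\iota|Px|^2]/N+o_P(1)$, by the weak law of large numbers and $|\mathrm E[\iota Px]|\le1$.

The hypothesis thus gives $\mathrm E(|Px|^2-\operatorname{tr}P)_+=o(N)$. Since $|Px|^2-\operatorname{tr}P$ has mean zero, the claim follows. ■

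## 5 Application to the Sphered SVM

Let $X=(x^1,\dots,x^L)$. Throughout this section we make the following assumption.

**Condition (S).** *Condition (Q) holds with $k=1$. The variables $\langle v,z\rangle^2$ are uniformly integrable over all unit vectors $v$ and all $N$. The ratio $N/L$ tends to some $a\in(0,1)$.*

### 5.1 A Bound in Terms of the S-SVM Objective

**Corollary 1** *Assume (S), and let $\xi_i(w)=(1-y_i\langle w,x^i\rangle)_+$ be the slack variables. Then, uniformly over all $w\in\mathbb R^N$,*

$$\sqrt{\mathrm P(y\langle w,x\rangle\le0)}\ \le\ \frac{|\xi(w)|}{\sqrt L}+\frac{\sqrt a}{1-\sqrt a}\;\frac{|X^Tw|}{\sqrt L}+o_P(1).$$

**Proof.** Let $\psi(y,t)\ge0$ be bounded and 1-Lipschitz in $t$, and let $\ell=\psi^2$. Write $s(w)$ and $\hat s(w)$ for the root mean square of $\psi(y,\langle w,x\rangle)$ on the population and on the sample.

The triangle inequality gives $R(\nu_w,b)\ge(s(w)-b_+)_+^2$. Also $b(w)\le|w|\,|g|/\sqrt L$. So the choice $r(w)=-(s(w)-\sqrt a\,|w|)_+^2$ gives $V\ge-o(1)$. By Theorem 3(a), uniformly on any fixed ball,

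$$\hat s(w)\ge s(w)-\sqrt a\,|w|-o_P(1).$$

First take $\psi=\min(|t|,T)$ and let $T\to\infty$. Uniform integrability and homogeneity give

$$|X^Tw|/\sqrt L\ge(1-\sqrt a-o_P(1))\,|w|\quad\text{for all }w.$$

Estimates of this kind are known (Chafaï and Tikhomirov, 2018).

Next take $\psi=\min(1,(1-yt)_+)$. This proves the claim for $|w|\le2/\sqrt a$. For larger $w$ the right hand side exceeds one with probability tending to one. ■

### 5.2 The Outputs on Test Data

We consider the S-SVM without a separate offset and with a fixed parameter $M>0$. It selects a minimizer $\hat w$ of

$$\tfrac12|X^Tw|^2+M\sum_i\xi_i(w).$$

Its loss is $\ell(y,t)=t^2/2+M(1-yt)_+$. For $v\in\mathbb R^N$, $\sigma\ge0$ and an independent standard normal $h$, we define

$$F(v,\sigma)=\inf\big\{\mathrm E\,\ell(y,\langle v,x\rangle+\sigma h+\Delta)\ :\ \mathrm E\Delta^2\le a\sigma^2\big\}.$$

**Theorem 5 (S-SVM Outputs)** *Assume (S). Then $F$ has a unique minimizer $(v_*,\sigma_*)$. Let $\nu_*$ be the law of $(y,\langle v_*,x\rangle+\sigma_*h)$. Then $d(\nu_{\hat w},\nu_*)\to0$ in probability.*

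*If $\sigma_*$ is bounded away from zero, then the test error of the S-SVM is $\mathrm P(y\langle v_*,x\rangle+\sigma_*h\le0)+o_P(1)$.*

**Proof.**

**Step 1: The minimizer is stable.** Decompose $t\in L^2(x,y,h)$ orthogonally as $t=\langle v_t,x\rangle+\sigma_th+t^\perp$. The constraint $\|t-\langle v,x\rangle-\sigma h\|_{L^2}^2\le a\sigma^2$ reads

$$|v-v_t|^2+(1-a)\Big(\sigma-\frac{\sigma_t}{1-a}\Big)^2\le\frac{a\,\sigma_t^2}{1-a}-\|t^\perp\|_{L^2}^2.\tag{9}$$

It has a solution with $\sigma\ge0$ exactly on the closed convex cone $\|t^\perp\|_{L^2}\le\sqrt{a/(1-a)}\,\sigma_t$.

The functional $\mathrm E\ell(y,t)$ is 1-strongly convex. It has a unique minimizer $t_*$ on this cone, and $\|t_*\|_{L^2}^2\le2M$. The right hand side of (9) vanishes at $t_*$. Otherwise $t_*$ would be an interior point and hence the unconstrained minimizer. That minimizer is a function of $y$, so it has $\sigma_t=0$, which is a contradiction.

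Thus (9) determines a unique bounded pair $(v_*,\sigma_*)$. Write $F_*=F(v_*,\sigma_*)$. If $F(v,\sigma)<F_*+\epsilon$ with $\epsilon\le1$, then (9) holds for some $t$ with $\|t-t_*\|_{L^2}^2\le2\epsilon$. It follows that

$$|v-v_*|+|\sigma-\sigma_*|=O(\epsilon^{1/4}),\tag{10}$$

with a constant that depends only on $a$ and $M$.

**Step 2: Theorem 3 holds for this loss.** For $T\ge1$, define $\ell_T\le\ell$ by continuing $t^2/2$ linearly outside $[-T,T]$. This loss is convex and Lipschitz. The inequality $\ell_T(y,t)\le\ell_T(y,s)$ implies $|t|\le\bar s:=(M+1)(1+|s|)$, and therefore

$$\ell(y,t)-\ell_T(y,t)\le\bar s^{\,2}\,1_{\bar s>T}.\tag{11}$$

For $s=\langle w,x\rangle$ with $|w|\le\rho$, the mean of the right hand side tends to zero uniformly as $T\to\infty$.

In the definition of $R$ we may assume that the shift never increases the loss. Hence (11) shows that $R$ changes little between $\ell_T$ and $\ell$. The same holds for $F$ on bounded sets.

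For $\hat V$, take a minimizer of the problem with loss $\ell_T$. Its loss at point $i$ is at most the loss at point $i$ of a minimizer computed without that point. The latter minimizer is independent of point $i$. So (11) shows that $\hat V$ also changes little in mean. Now let $T\to\infty$.

**Step 3: Evaluating $V$.** Let $W$ be a ball of fixed radius $\rho>|v_*|+\sigma_*+1$. Below we apply (5) and (6) to $\ell_T$ and then let $T\to\infty$.

For $w\in\rho\,\Omega_m$ put $v=\rho m$ and $\sigma=|w-v|$. By Theorem 2, $\nu_w$ is within $o(1)$ of the law of $(y,\langle v,x\rangle+\sigma h)$. Since $\mathrm E\max_m|\langle m,g\rangle|=o(\sqrt N)$, we also have $b(w)\le\sqrt a\,\sigma+o(1)$, with an error that is uniform in $w$ and small in mean. Hence

$$R(\nu_w,b(w))\ge F(v,\sigma)-o(1).$$

By (10), restricting $W$ to $\{d(\nu_w,\nu_*)\ge\epsilon\}$ therefore gives a value that exceeds $F_*$ by a fixed amount.

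For the whole ball take $w=v_*+\sigma_*g/|g|$. Then $b(w)\to\sqrt a\,\sigma_*$. Apply Lemma 1 to multiples of $g/\sqrt N$, followed by the Fourier inversion in the proof of Theorem 2. This gives $\mathrm E\,d(\nu_w,\nu_*)\to0$, and so $V\le F_*+o(1)$.

By Step 2, the minimizer over the ball satisfies $d(\nu_w,\nu_*)\to0$ in probability. Uniform integrability shows that its squared norm is $|v_*|^2+\sigma_*^2+o_P(1)$. It thus lies in the interior of the ball and is a global minimizer. With probability tending to one it is the only one, because $X$ has rank $N$ by the proof of Corollary 1.

The last statement follows because, given $y$, the output under $\nu_*$ has a bounded density. ■

## 6 Conclusion

For sample sizes at least proportional to the dimension, and under the assumptions of Theorem 3, the overfitting of a convex linear learner is described by one Gaussian vector per cell. Only the second moment matrices of the cells enter these vectors. The rest of the distribution acts through the population law of the outputs. This gives a precise reason for measuring classifiers in sphered coordinates, and it makes different preprocessings comparable through one formula.

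The results are asymptotic, and we give no rates. Exactness is proved only for convex learners. Finite dimensional feature maps are covered under the stated conditions, but feature spaces whose dimension is much larger than the sample size are not.

## A Truncating the Outputs

Let $\mathrm Exx^T=I$, let $|x|^2/N$ be uniformly integrable, and let $N/L$ be bounded. Put

$$H=\sup_{|w|\le1}\frac1L\sum_i|\langle w,x^i\rangle|.$$

We claim that, uniformly in $N$,

$$\mathrm EH^2=O(1),\qquad\lim_{T\to\infty}\mathrm E\sup_{|w|\le1}\frac1L\sum_i(|\langle w,x^i\rangle|-T)_+=0.\tag{12}$$

Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\|H\|_{L^2}\le1+4\sqrt{N/L}$, which is the first claim.

Put $\psi(t)=(|t|-T)_+\le t^2/T$, and let $\varepsilon_i$ be independent random signs. The second expectation in (12) is at most

$$\frac1T+2\,\mathrm E\sup_{|w|\le1}\frac1L\sum_i\varepsilon_i\psi(\langle w,x^i\rangle).$$

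The matrix $X$ has norm $LH$ as a map from $\ell_\infty^L$ to $\ell_2^N$. The little Grothendieck theorem (see Pisier, 2012) provides a probability vector $\mu$ with

$$|X\alpha|^2\le2L^2H^2\sum_i\mu_i\alpha_i^2\quad\text{for all }\alpha.$$

Fix $\gamma>0$ and let $\mathcal I=\{i:\mu_i>1/(\gamma L)\}$. This set has at most $\gamma L$ elements and does not depend on the signs.

Outside $\mathcal I$ we have $\sum_{i\notin\mathcal I}\langle w,x^i\rangle^2\le2LH^2/\gamma$. These indices therefore contribute at most $2H^2/(\gamma T)$.

By contraction, the indices in $\mathcal I$ contribute at most $L^{-1}\,\mathrm E(\sum_{i\in\mathcal I}|x^i|^2)^{1/2}$. By uniform integrability this tends to zero with $\gamma$. Letting $T\to\infty$ and then $\gamma\to0$ proves (12).

The claim also applies to $\tilde x$. Indeed, $\operatorname{tr}C_J/N$ is uniformly integrable, and $\mathrm E[|\tilde x|^4\mid J]\le3(\operatorname{tr}C_J)^2$. For the outputs in $\tilde V_m$ we use in addition

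$$(|s+t|-T)_+\le(|s|-T/2)_++(|t|-T/2)_+.$$

## B The Gaussian Problem

We prove (8). A Gaussian min–max theorem for several blocks was given by Akhtiamov et al. (2024). Here the number of blocks may grow, so we argue in expectation.

We use the following form of Gordon's inequality. Let $Y$ and $Y'$ be continuous centered Gaussian processes on a product of two compact sets. Suppose that all covariances of $Y$ are at least those of $Y'$, with equality whenever the first indices agree. Then, for every continuous deterministic $\Psi$,

$$\mathrm E\min\max\,(Y+\Psi)\ge\mathrm E\min\max\,(Y'+\Psi),$$

where the minimum is over the first index.

**A saddle point problem.** Condition on the $(x^i,y_i)$. Let $L_j$ be the number of points in cell $j$. For a vector in $\mathbb R^L$, the superscript $(j)$ denotes its part in cell $j$. Put $u_j=C_j^{1/2}u$ and $\chi=\max_jL_j/(Lp_j)$. Then $\sum_jp_j|u_j|^2\le1$ and $\mathrm E\chi\le k$.

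Because the loss is 1-Lipschitz,

$$L\tilde V_m=\min_{u,t}\ \max_{|\alpha^{(j)}|\le\sqrt{L_j}}\ \sum_i\alpha_i\langle u_{J_i},Z^i\rangle+\Psi,$$

where $u\in W_m-m$, $t\in\mathbb R^L$ and

$$\Psi=\sum_i\big[\ell(y_i,t_i)+\alpha_i(\langle m,x^i\rangle-t_i)\big]+L\,r(m+u).$$

With independent standard normal $\zeta_j$ and $h_i$, consider

$$Y=\sum_i\alpha_i\langle u_{J_i},Z^i\rangle+\sum_j|\alpha^{(j)}||u_j|\zeta_j,\qquad Y'=\sum_j\Big(|u_j|\langle\alpha^{(j)},h^{(j)}\rangle-|\alpha^{(j)}|\langle u,g_j\rangle\Big).$$

The term added in $Y$ has absolute value at most $\sqrt{\chi L}\,|\zeta|$. Its mean is at most $k\sqrt L=o(L)$.

The difference of the covariances of $Y$ and $Y'$ is

$$\sum_j\big(|u_j||u_j'|-\langle u_j,u_j'\rangle\big)\big(|\alpha^{(j)}||\alpha'^{(j)}|-\langle\alpha^{(j)},\alpha'^{(j)}\rangle\big).$$

It is nonnegative, and it vanishes if $u=u'$ or $\alpha=\alpha'$. We apply Gordon's inequality with $t$ restricted to a ball, and let the radius grow by monotone convergence. This gives

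$$\mathrm E\tilde V_m\ge\mathrm E\Theta-o(1),\qquad\Theta:=\frac1L\min_{u,t}\max_\alpha\,(Y'+\Psi).$$

In the convex case we may first exchange minimum and maximum in the formula for $\tilde V_m$. We then apply Gordon's inequality to $-Y$ and $-Y'$, with $\alpha$ as the first index. Together with $\max\min\le\min\max$, this gives $\mathrm E\tilde V_m\le\mathrm E\Theta+o(1)$.

**Evaluating $\Theta$.** Put $s_i=\langle m,x^i\rangle+|u_{J_i}|h_i$. The maximum over $\alpha$ contributes

$$\sum_j\sqrt{L_j}\,\big(|s^{(j)}-t^{(j)}|-\langle u,g_j\rangle\big)_+.$$

Minimizing over $t$ and using the Lipschitz property again, we get

$$\Theta=\min_u\big[\hat R(u,b(u))+r(m+u)+\Pi(u)\big],$$

where

$$\hat R(u,b)=\min_{|\Delta^{(j)}|\le\sqrt L\,(b_j)_+}\frac1L\sum_i\ell(y_i,s_i+\Delta_i),\qquad\Pi(u)=\frac1L\sum_j\sqrt{L_j}\,\langle u,g_j\rangle_-\ \ge0.$$

We have $\hat R(u,b)\ge R(\hat\nu_u^m,b)$. For a convex loss, equality holds by Jensen's inequality. It remains to show that dropping $\Pi$ lowers $\mathrm E\Theta$ by only $o(1)$.

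**Negative budgets.** For $S\subseteq\{1,\dots,k\}$, set the budgets in $S$ to zero. Minimize $\hat R+r$ subject to $\langle u,g_j\rangle\ge0$ for all $j\notin S$. Call the minimizer $u^S$, with an arbitrary fixed choice if the problem is infeasible. It does not depend on the $g_j$ with $j\in S$. Hence

$$\Pi(u^S)\le\sqrt{\chi/L}\;|\zeta^S|$$

in the feasible case, where $\zeta^S$ is a standard normal vector of dimension $|S|$. There are $2^k$ sets $S$, so $\mathrm E_g\max_S|\zeta^S|=O(\sqrt k)$.

Now take a minimizer of the problem without $\Pi$, and let $S$ be the set of its negative budgets. This minimizer is feasible for $S$ with the same value. Since $\hat R$ is nonincreasing in the budgets, $u^S$ is at least as good. Dropping $\Pi$ therefore changes the mean by $O(k/\sqrt L)=o(1)$. This proves (8).

## C The Empirical Law

We show that $\mathrm E\sup_{|u|\le1}d(\hat\nu_u^m,\nu_u^m)\to0$, uniformly over $|m|\le2$.

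Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and put $e=h\,e_J/\sqrt{p_J}$. Then $\mathrm E\,ee^T=I$. Moreover,

$$|C_J^{1/2}u|\,h=\langle\beta,e\rangle,\qquad\beta_j=\sqrt{p_j}\,|C_j^{1/2}u|,\qquad|\beta|\le1.$$

For a single test function $\psi$, symmetrization and contraction therefore give

$$\mathrm E\sup_{|u|\le1}\big|\mathrm E_{\hat\nu_u^m}\psi-\mathrm E_{\nu_u^m}\psi\big|=O(\sqrt{k/L}).\tag{13}$$

Apply this to $(|t|-T)_+$, whose population mean is $O(1/T)$. Up to an error $O(1/T)+o(1)$, it then suffices to consider test functions that are constant in $t$ on each side of $[-T,T]$.

For fixed $T$, these functions are uniformly bounded and have a $1/T$-net of size $e^{O(k)}$ in the supremum norm. By (13), McDiarmid's inequality and a union bound, the expected supremum over the net is $O(\sqrt{k/L})$. Let $N\to\infty$ and then $T\to\infty$.

## References

D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. Preprint, 2024.

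Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18, 2008.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields*, 170, 2018.

Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, and L. Zdeborová. Universality laws for Gaussian mixtures in generalized linear models. In *Advances in Neural Information Processing Systems*, 2023.

N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 170, 2018.

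Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *Annals of Statistics*, 51, 2023.

S. Hochreiter, J. Mohr, and K. Obermayer. Sphered support vector machine. Manuscript, Technische Universität Berlin.

H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Transactions on Information Theory*, 69, 2023.

D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. In *International Conference on Learning Representations*, 2025.

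A. Montanari and B. Saeed. Universality of empirical risk minimization. In *Conference on Learning Theory*, 2022.

A. Montanari and K. Zhou. High-dimensional projection pursuit: Outer bounds and applications to interpolation in neural networks. In *Conference on Learning Theory*, 2022.

S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7, 2018.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49, 2012.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1, 2006.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

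G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. Preprint, 2025.

C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. Preprint, 2026.

P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electronic Communications in Probability*, 21, 2016.

L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. In *Advances in Neural Information Processing Systems*, 2022.
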